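\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\argmax}{argmax}

\title{The Noise Threshold of Recursive Algorithms \\ for Separable Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much noise the successive projection algorithm (SPA) tolerates in separable nonnegative matrix factorization. Let the basis matrix have $r$ columns, smallest singular value $\sigma$ and largest column norm $\kappa\sigma$, and let each data point be perturbed by at most $\epsilon$. Gillis and Vavasis proved that a family of recursive algorithms containing SPA has error $\mathcal{O}(\epsilon\kappa^2)$ when $\epsilon \leq \mathcal{O}(\sigma/(\sqrt{r}\kappa^2))$, and asked whether their analysis is tight. We prove the same error bound, for the whole family, when $\epsilon \leq \mathcal{O}(\sigma/(\sqrt{r}+\kappa))$. One more pass over the data lowers the error to $\mathcal{O}(\epsilon\kappa)$. For SPA, matching upper and lower bounds show that the worst-case threshold is $\sigma/(\sqrt{r}+\Theta(\kappa+r^{1/4}))$ for all $r \geq 2$ and $\kappa \geq \sqrt{2}$.
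\end{abstract}

\section{Introduction}

In hyperspectral unmixing, one observes the spectra of $n$ pixels over $m$ wavelengths and looks for the spectra of the $r$ materials that make up the scene. If the materials mix linearly, the observations form a matrix
\[
M' = WH + N \in \mathbb{R}^{m \times n}.
\]
The columns of $W \in \mathbb{R}^{m\times r}$ are the unknown spectra (the endmembers), the columns of $H \geq 0$ give their proportions in each pixel (the abundances), and $N$ is noise. Recovering $W$ and $H$ is a nonnegative matrix factorization (NMF) problem. It is called \emph{separable} when every material fills at least one pixel on its own, so that the task is to locate $r$ such pure pixels. The same model describes topic recovery from anchor words \cite{Ar13} and vertex hunting in network analysis \cite{Jin24}.

A standard method is the successive projection algorithm (SPA) \cite{MC01}, which repeatedly takes the longest column and projects it out of the data. Gillis and Vavasis \cite{GV14} studied the family of algorithms obtained when the squared length is replaced by a strongly convex function~$f$ (Algorithm~\ref{alg} below). We ask how large the noise can be before these algorithms stop finding the pure pixels. Throughout the paper, the columns of $N$ have Euclidean norm at most $\epsilon$, and
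\[
\sigma = \sigma_r(W), \qquad K = \max_i \|w_i\|, \qquad \kappa = \frac{K}{\sigma} \geq 1, \qquad \lambda = \frac{L}{\mu} \geq 1,
\]
where $\mu$ is the strong convexity parameter of $f$ and $L$ is the Lipschitz constant of its gradient. For SPA, $\lambda = 1$.

\subsection{Previous Work} \label{pwork}

The main theorem of Gillis and Vavasis \cite[Theorem 3]{GV14} states that, if
\begin{equation} \label{old}
\epsilon < \frac{\sigma}{1+80\lambda\kappa^2}\, \min\left( \frac{1}{2\sqrt{r-1}}, \frac{1}{4\sqrt{\lambda}} \right),
\end{equation}
then Algorithm~\ref{alg} recovers every column of $W$ up to error $\epsilon(1+80\lambda\kappa^2)$. They left the tightness of this result open; see also the remark on tightness in \cite{GV15}. The later results closest to ours are the following.
\begin{itemize}
\item Barbarino and Gillis \cite{BG25} proved that the \emph{error} $\mathcal{O}(\epsilon\kappa^2)$ of SPA cannot be improved for $r \geq 3$. For $r=2$ (and for $r \leq 3$ with a translated variant), they obtained the error $\mathcal{O}(\epsilon\kappa)$ under the weaker condition $\epsilon \leq \mathcal{O}(\sigma/\kappa)$. For general $r$, the \emph{noise condition} remained \eqref{old}.

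\item Jin et al.\ \cite[Theorem 1]{Jin24} stated a guarantee for SPA with $\sigma_{r-1}(W)$ in place of $\sigma_r(W)$. Their noise condition is still quadratic in the conditioning, but has no factor depending on $r$. A counterexample in \cite{BG25} shows that $\sigma_{r-1}(W)$ cannot be used in this way. Lemma~\ref{ex2} below shows that the dependence on $r$ cannot be removed either, even for $W = I_r$.

\item Other works modify the algorithm. The post-processing of Arora et al.\ \cite{Ar13} and the SPA-based preconditioning of Gillis and Ma \cite{GM15} make the error linear in the conditioning, but do not allow more noise than \eqref{old}. Preconditioning by semidefinite programming (SDP) \cite{GV15} gives the same error for $\epsilon \leq \mathcal{O}(\sigma/r^{3/2})$ when $m=r$. Mizutani \cite{M15} treats $m>r$ under a bound on the spectral norm of $N$.
\end{itemize}
There are also methods based on linear programming \cite{AGKM12,BRRT12,GL14}. They do not need $W$ to have full rank, but their cost is at least quadratic in $n$, and we do not consider them here.

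\subsection{Contribution and Outline of the Paper}

We obtain the following results.
\begin{itemize}
\item For every admissible function $f$, condition \eqref{old} can be replaced with
\[
\epsilon \leq \frac{\sigma}{\lambda}\, \min\left( \frac{1}{40\sqrt{r}}, \frac{1}{256\sqrt{\lambda}\,\kappa} \right),
\]
and the error is then at most $\epsilon(1+64\lambda\kappa^2)$ (Theorem~\ref{main}). This improves \cite[Theorem 3]{GV14} for all values of $r$, $\kappa$ and $\lambda$. For fixed $\lambda$, the product $\sqrt{r}\kappa^2$ becomes the sum $\sqrt{r}+\kappa$.

\item Under the same condition, a post-processing in $\mathcal{O}(mnr)$ operations brings the error down to $\epsilon(1+32\kappa)$ (Theorem~\ref{post}).

\item For SPA, the largest relative noise level $\epsilon/\sigma$ up to which recovery is guaranteed, denoted $\epsilon^*(r,\kappa)$, satisfies
\[
\sqrt{r} + \tfrac{1}{4}\left(\kappa + r^{1/4}\right) \; \leq \; \frac{1}{\epsilon^*(r,\kappa)} \; \leq \; \sqrt{r} + 10^6\left(\kappa + r^{1/4}\right)
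\]
for all $r \geq 2$ and $\kappa \geq \sqrt{2}$ (Theorems~\ref{spa} and~\ref{threshold}). Hence the order of the new condition is optimal, and $\epsilon^*(r,\kappa) = (1-o(1))/\sqrt{r}$ whenever $\kappa = o(\sqrt{r})$.
\end{itemize}
The constant $10^6$ has not been optimized, and Theorem~\ref{main} is the more useful statement for moderate $r$. Also, the term $\kappa$ is a real limitation of SPA: for $\kappa \gg r^{3/2}$, the more expensive SDP-based method of \cite{GV15} tolerates more noise.

The proof in \cite{GV14} treats each extracted column as an endmember plus an arbitrary error of size $\epsilon\kappa^2$, and $r$ such errors can move a singular value by $\sqrt{r}\epsilon\kappa^2$. However, only a part of size $\epsilon$ of each error is arbitrary. The rest comes from mixing with other endmembers. We show that an endmember can be mixed significantly into the column extracted at some step only if its own residual shrinks at that step. As residuals never grow, these contributions telescope, and $\kappa$ is never multiplied by $\sqrt{r}$.

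Section~\ref{sec2} carries out this argument and compares the result with earlier bounds. Section~\ref{sec3} analyzes the post-processing. Section~\ref{sec4} refines the analysis for SPA, and Section~\ref{sec5} constructs the matching examples.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $x(i)$ for the $i$th entry of a vector $x$, and $e_i$ for the $i$th unit vector. The columns of $W$, $M'$ and $N$ are $w_i$, $m'_j$ and $n_j$. The $i$th largest singular value of $X$ is $\sigma_i(X)$, and its pseudo-inverse is $X^\dagger$.

\section{Robustness of the Recursive Algorithm under Separability} \label{sec2}

Algorithm~\ref{alg} is the method of \cite{GV14}, and SPA is the case $f(x) = \|x\|^2$. All our results, including the examples, hold however ties are broken.

\begin{algorithm}[ht!]
\caption{Recursive algorithm of \cite{GV14} \label{alg}}
\begin{algorithmic}[1]
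\REQUIRE A matrix $M'$, the rank $r$, and a function $f$.
\ENSURE Indices $J(1), J(2), \dots$ of the extracted columns.
\STATE $R = M'$, $t=1$.
\WHILE{$R \neq 0$ and $t \leq r$}
\STATE Pick $J(t) \in \argmax_j f(R(:,j))$, and let $u = R(:,J(t))$.
\STATE $R \leftarrow (I - uu^T/\|u\|^2)R$, \; $t \leftarrow t+1$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

We state the assumptions in Section~\ref{secass} and study one step in Section~\ref{secstep}. Section~\ref{secacc} controls the combined effect of many steps, and Section~\ref{secmain} proves the main theorem.

\subsection{Assumptions and Normalization} \label{secass}

Our assumptions are those of \cite{GV14}. As there, the entries of $W$ may have either sign.

\begin{assumption} \label{ass1}
$M' = WH+N$, where $W \in \mathbb{R}^{m\times r}$ has rank $r \geq 2$, the columns of $H \in \mathbb{R}^{r \times n}_+$ sum to at most one and include $e_1,\dots,e_r$, and $\|n_j\| \leq \epsilon$ for all $j$.
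\end{assumption}

\begin{assumption} \label{ass2}
The function $f : \mathbb{R}^m \to \mathbb{R}_+$ is $\mu$-strongly convex with $\mu>0$, has an $L$-Lipschitz gradient, and vanishes at the origin.
\end{assumption}

\begin{definition}
An index set $J$ \emph{recovers $W$ with impurity $\delta$} if it has $r$ elements and there is a permutation $\pi$ such that $H(\pi(t),J(t)) \geq 1-\delta$ for all $t$. An algorithm \emph{succeeds} if its output recovers $W$ with some impurity $\delta < 1/2$, and \emph{fails} otherwise.
\end{definition}

By the triangle inequality, impurity $\delta$ implies
\begin{equation} \label{imp}
\max_{1 \leq t \leq r} \|m'_{J(t)} - w_{\pi(t)}\| \leq \epsilon + 2K\delta .
\end{equation}

Replacing $M'$ with $M'/\sigma$ and $f(x)$ with $2f(\sigma x)/(\mu\sigma^2)$ does not change the extracted indices. Therefore, \emph{in all lemmas and proofs of Sections~\ref{sec2}--\ref{sec4}, Assumptions~\ref{ass1} and~\ref{ass2} hold with $\sigma = 1$ and $\mu = 2$}, so that $K = \kappa$ and $L = 2\lambda$. The theorems are stated without this normalization.

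The function $\phi = \sqrt{f}$ then satisfies
\begin{equation} \label{phi}
\|x\| \leq \phi(x) \leq \sqrt{\lambda}\|x\| \qquad \text{and} \qquad |\phi(x)-\phi(y)| \leq \sqrt{\lambda}\|x-y\|.
\end{equation}
The first property follows from $f(0)=0$ and $\nabla f(0) = 0$. For the second, the inequality $0 \leq f(x - \nabla f(x)/L) \leq f(x) - \|\nabla f(x)\|^2/(2L)$ gives $\|\nabla\phi(x)\| \leq \sqrt{\lambda}$ for all $x \neq 0$.

\subsection{Analysis of a Single Step} \label{secstep}

Write the column extracted at step $t$ as
\[
x_t = m'_{J(t)} = Wg_t + q_t, \qquad g_t = H(:,J(t)), \quad \|q_t\| \leq \epsilon.
\]
We set $w_0 = 0$ and $g_t(0) = 1 - \sum_{i=1}^r g_t(i)$, so that $Wg_t$ is a convex combination of $w_0,\dots,w_r$. Unless stated otherwise, $i$ ranges over $0,1,\dots,r$. Let $P_t$ be the orthogonal projector onto the orthogonal complement of $x_1,\dots,x_t$, with $P_0 = I$. The residual after $t$ steps is $P_tM'$. Define
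\[
a_t = \max_i \phi(P_{t-1}w_i), \qquad s_{it} = \|P_{t-1}(w_i - Wg_t)\|, \qquad c_{it} = a_t^2 - f(P_{t-1}w_i) + s_{it}^2 \geq s_{it}^2,
\]
and
\[
d_{it} = \|P_tw_i\|, \qquad D_{it} = \frac{d_{i,t-1}-d_{it}}{\kappa}.
\]
Since $d_{it}$ is nonincreasing in $t$ and $d_{i0} \leq \kappa$,
\begin{equation} \label{tele}
D_{it} \geq 0 \qquad \text{and} \qquad \sum_t D_{it} \leq 1.
\end{equation}
Since $P_tw_i = P_t(w_i - x_t) = P_tP_{t-1}(w_i - Wg_t) - P_tq_t$,
\begin{equation} \label{ds}
d_{it} \leq s_{it} + \epsilon .
\end{equation}

The first lemma refines the strong convexity argument of \cite[Theorem 2]{GV14} by keeping a separate coefficient for each endmember.

\begin{lemma} \label{select}
At every step $t$ performed by Algorithm~\ref{alg}, $\sum_i g_t(i)c_{it} \leq 4\sqrt{\lambda}\,\epsilon\, a_t$.
\end{lemma}
\begin{proof}
Let $y = P_{t-1}Wg_t$. Each of $w_1,\dots,w_r$ is within $\epsilon$ of a column of $M'$. By the selection rule and \eqref{phi}, $\phi(P_{t-1}x_t) \geq a_t - \sqrt{\lambda}\epsilon$, hence $\phi(y) \geq a_t - 2\sqrt{\lambda}\epsilon$. Convexity of $f$ gives $\phi(y) \leq a_t$, so that
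\[
a_t^2 - f(y) = (a_t-\phi(y))(a_t+\phi(y)) \leq 4\sqrt{\lambda}\,\epsilon\, a_t .
\]
Jensen's inequality for the convex function $f - \|\cdot\|^2$ gives $f(y) \leq \sum_i g_t(i)\left(f(P_{t-1}w_i) - s_{it}^2\right)$, that is, $\sum_i g_t(i)c_{it} \leq a_t^2 - f(y)$.
\end{proof}

We will renumber the columns of $W$ as the algorithm proceeds, so that step $t$ corresponds to~$w_t$. Let $\delta_t = 1-g_t(t) = \sum_{i \neq t} g_t(i)$. We call step $t$ \emph{correct} if it is performed and $\delta_t \leq 1/(4\sqrt{\lambda})$.

\begin{lemma} \label{maxp}
Let $T$ be a set of correct steps, let $\Pi$ be an orthogonal projector with $\Pi x_t = 0$ for all $t \in T$, and let $\nu_i = \|\Pi w_i\|$. Then
\begin{equation} \label{rec}
(1-\delta_t)\nu_t \leq \sum_{i \neq t} g_t(i)\nu_i + \epsilon \qquad \text{for all } t \in T.
\end{equation}
Moreover, if $A \geq 2\epsilon$ and $\nu_i \leq A$ for all $i \notin T$, then $\nu_i \leq A$ for all $i$.
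\end{lemma}
\begin{proof}
The equation $\Pi x_t = 0$ reads $(1-\delta_t)\Pi w_t = -\sum_{i\neq t} g_t(i)\Pi w_i - \Pi q_t$, which gives \eqref{rec}. If $\max_i \nu_i$ is attained at some $t \in T$, then \eqref{rec} gives $(1-2\delta_t)\nu_t \leq \epsilon$, hence $\nu_t \leq 2\epsilon \leq A$.
\end{proof}

A step works well provided the remaining endmembers are still separated after projection.

\begin{lemma} \label{step}
Let $t \leq r$, and let steps $1,\dots,t-1$ be correct. Let $\omega>0$ satisfy $\omega \geq 8\sqrt{\lambda}\epsilon$ and
\begin{equation} \label{sep}
\|P_{t-1}w_i\| \geq \omega \;\text{ for all } i \geq t, \qquad \|P_{t-1}(w_i-w_j)\| \geq \omega \;\text{ for all } i > j \geq t.
\end{equation}
Then step $t$ is performed, $a_t \geq \omega$, and $w_t,\dots,w_r$ can be renumbered so that
\[
\text{\rm (a) } c_{it} \geq \frac{3}{4}a_t^2 \text{ for } i<t, \qquad
\text{\rm (b) } s_{it} \geq \frac{\omega}{2} \text{ for } i>t, \qquad
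\text{\rm (c) } \delta_t \leq \frac{16\sqrt{\lambda}\,\epsilon\, a_t}{\omega^2}.
\]
\end{lemma}
\begin{proof}
Some column of $P_{t-1}M'$ has norm at least $\omega - \epsilon > 0$, so the step is performed. By \eqref{phi}, $\|P_{t-1}w_i\| \leq a_t$ for all $i$, hence $a_t \geq \omega$.

For $1 \leq i<t$, we apply \eqref{rec} to step $i$ with $\Pi = P_{t-1}$:
\[
\|P_{t-1}w_i\| \leq \frac{\delta_i a_t + \epsilon}{1-\delta_i} \leq \frac{4}{3}\left(\frac{a_t}{4\sqrt{\lambda}} + \frac{a_t}{8\sqrt{\lambda}}\right) = \frac{a_t}{2\sqrt{\lambda}} .
\]
Thus $f(P_{t-1}w_i) \leq a_t^2/4$. This also holds for $i=0$, which proves (a).

By \eqref{sep}, at most one index $i \geq t$ has $s_{it} < \omega/2$. Giving the number $t$ to an index $i \geq t$ minimizing $s_{it}$ proves (b). Now $c_{it} \geq \omega^2/4$ for all $i \neq t$, and (c) follows from Lemma~\ref{select}.
\end{proof}

\subsection{Accumulation of the Errors} \label{secacc}

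It remains to maintain \eqref{sep}. Suppose $c_{it}>0$ for all $i \neq t$, and let $b_{it} = 4\sqrt{\lambda}\,\epsilon\, a_t/c_{it}$. For any nonnegative numbers $\nu_i$, Lemma~\ref{select} gives
\begin{equation} \label{dual}
\sum_{i\neq t} g_t(i)\nu_i = \sum_{i\neq t} g_t(i)c_{it}\,\frac{\nu_i}{c_{it}} \leq \max_{i \neq t} b_{it}\nu_i .
\end{equation}
In particular, $b_{it}$ bounds the abundance of $w_i$ in $x_t$. The next definition says that this bound is small unless the residual of $w_i$ shrinks.

\begin{definition}
Let $\beta,\eta \geq 0$. A correct step $t$ is \emph{$(\beta,\eta)$-regular} if $\delta_t \leq \beta$ and, for all $i \neq t$, we have $c_{it}>0$ and $b_{it} \leq \beta D_{it} + \eta$.
\end{definition}

Renumbering $w_{t+1},\dots,w_r$ does not affect this property. The point of the following lemma is that $\beta$, which will be proportional to $\kappa\epsilon$, is not multiplied by $\sqrt{r}$.

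\begin{lemma} \label{acc}
Let $T$, $\Pi$, $\nu$ and $A$ satisfy the hypotheses of Lemma~\ref{maxp}. Let $G \subseteq T$ be a set of $(\beta,\eta)$-regular steps, and let $\nu_G = (\nu_t)_{t\in G}$. Then
\[
\|\nu_G\| \leq 2\beta\|\nu\| + \sqrt{r}\,(\epsilon + \eta A).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{maxp} and \eqref{dual}, every $t \in G$ satisfies
\[
\nu_t \leq \beta\nu_t + \beta\max_i D_{it}\nu_i + \eta A + \epsilon .
\]
By \eqref{tele},
\[
\sum_{t\in G}\left(\max_i D_{it}\nu_i\right)^2 \leq \sum_i \nu_i^2 \sum_{t \in G} D_{it}^2 \leq \|\nu\|^2 .
\]
The result follows from the triangle inequality and $|G| \leq r$.
\end{proof}

\begin{lemma} \label{far}
Let $T$ be a set of correct steps, all but at most $E$ of which are $(\beta,\eta)$-regular. Let $\omega \geq 2\epsilon$ satisfy
\begin{equation} \label{budget}
\sqrt{r}\,\epsilon + 2\beta + \sqrt{r}\,\eta\,\omega + (E+1)\,\omega^2 < 1 .
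\end{equation}
Then, for each $i \in \{1,\dots,r\}\setminus T$, there is a unit vector $u$, orthogonal to $x_t$ for all $t \in T$ and to $w_j$ for all $j \notin T\cup\{i\}$, such that
\[
|u^Tw_i| = \max_j |u^Tw_j| > \omega .
\]
In particular, if $T = \{1,\dots,t-1\}$, then \eqref{sep} holds.
\end{lemma}
\begin{proof}
We impose $r-1$ linear conditions on $u$, so we can choose a unit vector $u$ in the column space of $W$ that satisfies them. Take $\Pi = uu^T$. Then $\nu_j = |u^Tw_j|$ and $\|\nu\| = \|W^Tu\| \geq \sigma = 1$.

Suppose $\nu_i \leq \omega$. Then Lemmas~\ref{maxp} and~\ref{acc} apply with $A = \omega$ and with $G$ the set of regular steps in $T$. Outside $G$, the vector $\nu$ has at most $E+1$ nonzero entries, each at most $\omega$. Hence
\[
\|\nu\| \leq \frac{\|\nu_G\|^2 + (E+1)\omega^2}{\|\nu\|} \leq \|\nu_G\| + (E+1)\omega^2 \leq 2\beta\|\nu\| + \sqrt{r}(\epsilon+\eta\omega) + (E+1)\omega^2 .
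\]
By \eqref{budget}, $1-2\beta>0$ and $(1-2\beta)\|\nu\| < 1-2\beta$, which contradicts $\|\nu\| \geq 1$. Therefore $\nu_i > \omega$, and Lemma~\ref{maxp} with $A = \nu_i$ gives $\nu_i = \max_j\nu_j$.

If $T = \{1,\dots,t-1\}$, then $P_{t-1}u = u$. So $\|P_{t-1}w_i\|$ and $\|P_{t-1}(w_i-w_j)\|$, for $j \geq t$ with $j \neq i$, are at least $|u^Tw_i|$.
\end{proof}

\subsection{Error Bound for Algorithm~\ref{alg}} \label{secmain}

The main theorem follows by applying Lemmas~\ref{far} and~\ref{step} alternately.

\begin{theorem} \label{main}
Let $M'$ satisfy Assumption~\ref{ass1} and $f$ satisfy Assumption~\ref{ass2}. If
\begin{equation} \label{new}
\epsilon \leq \frac{\sigma}{\lambda}\, \min\left( \frac{1}{40\sqrt{r}}, \frac{1}{256\sqrt{\lambda}\,\kappa} \right),
\end{equation}
then the output $J$ of Algorithm~\ref{alg} recovers $W$ with impurity $32\lambda\kappa\epsilon/\sigma \leq 1/8$. In particular, for some permutation $\pi$,
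\[
\max_{1\leq t\leq r}\|m'_{J(t)} - w_{\pi(t)}\| \leq \epsilon\left(1+64\lambda\kappa^2\right).
\]
\end{theorem}
\begin{proof}
Let
\[
\beta = 32\lambda\kappa\epsilon, \qquad \eta = 12\lambda\epsilon, \qquad \omega = 1/\sqrt{2}.
\]
By \eqref{new}, we have $\epsilon \leq 1/256$, $\beta \leq 1/(8\sqrt{\lambda})$ and $\omega \geq 8\sqrt{\lambda}\epsilon$. Also, \eqref{budget} holds with $E=0$, since
\[
\sqrt{r}\epsilon + \sqrt{r}\eta\omega \leq 9.5\,\lambda\sqrt{r}\epsilon < \frac14, \qquad 2\beta \leq \frac14, \qquad \omega^2 = \frac12 .
\]
We show by induction that steps $1,\dots,r$ are $(\beta,\eta)$-regular. This gives $\delta_t \leq \beta$ for all $t$, and the error bound then follows from \eqref{imp}.

Let $1 \leq t \leq r$, and let steps $1,\dots,t-1$ be regular. By Lemma~\ref{far}, \eqref{sep} holds, so Lemma~\ref{step} applies. Since $a_t \leq \sqrt{\lambda}\kappa$, part (c) gives $\delta_t \leq \beta$, and step $t$ is correct. Parts (a) and (b) give $c_{it}>0$ for $i \neq t$. We bound $b_{it}$ in two cases.
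\begin{itemize}
\item For $i<t$, part (a) and $a_t \geq 1/\sqrt{2}$ give $b_{it} \leq 16\sqrt{\lambda}\epsilon/(3a_t) \leq 8\sqrt{\lambda}\epsilon \leq \eta$.

\item For $i>t$, let $\phi_i = \phi(P_{t-1}w_i) \leq a_t$. We have $c_{it} \geq a_t(a_t-\phi_i) + s_{it}^2$ and $a_t = (a_t-\phi_i)+\phi_i$, hence
\[
\frac{a_t}{c_{it}} \leq \max\left(\frac{1}{a_t}, \frac{\phi_i}{s_{it}^2}\right).
\]
By \eqref{phi} and \eqref{ds}, $\phi_i \leq \sqrt{\lambda}\,d_{i,t-1} \leq \sqrt{\lambda}\,(\kappa D_{it} + s_{it} + \epsilon)$. Part (b) gives $s_{it}^2 \geq 1/8$, so that
\[
\frac{\phi_i}{s_{it}^2} \leq \sqrt{\lambda}\left(8\kappa D_{it} + \sqrt{8} + 8\epsilon\right) \leq \sqrt{\lambda}\,(8\kappa D_{it}+3).
\]
The right-hand side also bounds $1/a_t \leq \sqrt{2}$. Therefore $b_{it} \leq 4\lambda\epsilon(8\kappa D_{it}+3) = \beta D_{it}+\eta$.
\end{itemize}
Step $t$ is thus regular, which completes the induction.
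\end{proof}

\subsection{Comparison with Previous Bounds}

Since $160\sqrt{r-1} \geq 113\sqrt{r}$ for $r \geq 2$, the right-hand side of \eqref{old} is smaller than
\[
\frac{\sigma}{\lambda}\,\min\left(\frac{1}{113\sqrt{r}\,\kappa^2}, \frac{1}{320\sqrt{\lambda}\,\kappa^2}\right).
\]
So Theorem~\ref{main} applies whenever \cite[Theorem 3]{GV14} does, and gives a smaller error bound. For fixed $\lambda$, the admissible noise grows by a factor of order $\kappa\min(\kappa,\sqrt{r})$. Table~\ref{tab} lists the guarantees for SPA and its variants. Some were published in terms of $\kappa_2 = \sigma_1(W)/\sigma$, which lies between $\kappa$ and $\sqrt{r}\kappa$.

\begin{table}[ht!]
\centering
\caption{Guarantees for SPA and its variants, up to absolute constants.}
\label{tab}
\smallskip
\begin{tabular}{|l||c|c|}
\hline
 & Noise $\epsilon/\sigma$ & Error \\ \hline\hline
SPA \cite{GV14} & $1/(\sqrt{r}\kappa^2)$ & $\epsilon\kappa^2$ \\
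SPA, $r=2$ \cite{BG25} & $1/\kappa$ & $\epsilon\kappa$ \\
SPA, Theorem~\ref{main} & $1/(\sqrt{r}+\kappa)$ & $\epsilon\kappa^2$ \\ \hline
Post-processed SPA \cite{Ar13}, as restated in \cite{GV15} & $1/(r\kappa_2^2)$ & $\epsilon\kappa_2$ \\
SPA preconditioned with SPA \cite{GM15} & $1/(\sqrt{r}\kappa_2^2)$ & $\epsilon\kappa_2$ \\
SPA preconditioned with an SDP, $m=r$ \cite{GV15} & $1/r^{3/2}$ & $\epsilon\kappa_2$ \\
Post-processed SPA, Theorem~\ref{post} & $1/(\sqrt{r}+\kappa)$ & $\epsilon\kappa$ \\ \hline
\end{tabular}
\end{table}

\section{Post-Processing} \label{sec3}

The factor $\kappa^2$ in the error is unavoidable for SPA \cite[Theorem 7]{BG25}. It can be reduced to $\kappa$ by selecting each column a second time, once approximations of all the others are known. This idea is due to Arora et al.\ \cite{Ar13}. Algorithm~\ref{alg2} is a variant that makes all $r$ selections at once, using the pseudo-inverse that serves as a preconditioner in \cite{GM15}. It adds $\mathcal{O}(mnr)$ operations to Algorithm~\ref{alg}. What is new here is the range of noise levels for which it is proved to work.

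\begin{algorithm}[ht!]
\caption{Recursive algorithm with post-processing \label{alg2}}
\begin{algorithmic}[1]
\STATE Compute $J$ with Algorithm~\ref{alg}, and let $X = M'(:,J)$.
\STATE Compute $Z = X^\dagger M'$.
\STATE Return $J'(i) \in \argmax_j Z(i,j)$ for $i = 1,\dots,r$.
\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{post}
Under the hypotheses of Theorem~\ref{main}, the output $J'$ of Algorithm~\ref{alg2} recovers $W$ with impurity $16\epsilon/\sigma$, hence with error at most $\epsilon(1+32\kappa)$.
\end{theorem}
\begin{proof}
We keep the numbering and the parameters from the proof of Theorem~\ref{main}. All steps are regular, $\delta_t \leq 1/8$ and $\epsilon \leq 1/256$. Fix $1 \leq i \leq r$. Lemma~\ref{far} with $T = \{1,\dots,r\}\setminus\{i\}$ gives a unit vector $u$, orthogonal to $x_t$ for all $t \neq i$, with
\[
|u^Tx_i| \geq (1-2\delta_i)|u^Tw_i| - \epsilon \geq \frac{3}{4\sqrt{2}} - \frac{1}{256} > \frac12 .
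\]
Hence each column of $X$ is at distance at least $1/2$ from the span of the others, and $X$ has rank~$r$. Let $v^T$ be the $i$th row of $X^\dagger$. Its norm is the reciprocal of this distance for $x_i$, so $\|v\| \leq 2$, and $v^TX = e_i^T$.

Let $p = W^Tv$ and $\zeta = \|p-e_i\|_\infty$. For $1 \leq t \leq r$,
\[
|p^Tg_t - e_i(t)| = |v^Tq_t| \leq 2\epsilon \qquad\text{and}\qquad |p(t)-p^Tg_t| \leq 2\delta_t\|p\|_\infty \leq \frac{1+\zeta}{4}.
\]
Thus $\zeta \leq 2\epsilon + (1+\zeta)/4$, which gives $\zeta \leq (1+8\epsilon)/3 \leq 3/8$. So $p(i) \geq 5/8$, and all other entries of $p$ are at most $3/8$.

Let $h = H(:,J'(i))$. Comparing the selected column with a noisy copy of $w_i$ gives
\[
p(i) - 4\epsilon \leq p^Th \leq h(i)p(i) + \frac38(1-h(i)) \leq p(i) - \frac{1-h(i)}{4}.
\]
Hence $1-h(i) \leq 16\epsilon$, and \eqref{imp} gives the error bound.
\end{proof}

\section{A Sharper Bound for $f(x) = \|x\|^2$} \label{sec4}

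In this section, $\lambda = 1$ and $a_t = \max_i d_{i,t-1}$, which is nonincreasing in $t$. We let $\sqrt{r}\epsilon$ approach~$\sigma$. The projected endmembers may then come very close to each other, so that some steps are much less accurate than the rest. We first show that the number of such steps is bounded by an absolute constant.

\begin{lemma} \label{few}
Let $f(x) = \|x\|^2$, $\sqrt{r}\epsilon \leq 1$ and $\kappa\epsilon \leq 10^{-6}$. Suppose steps $1,\dots,k$ are correct and satisfy property {\rm (a)} of Lemma~\ref{step}. Then, with at most $1180$ exceptions, every step $t \leq k$ satisfies $a_t \geq 1/2$ and is $(81\kappa\epsilon,\,16\epsilon/a_t)$-regular.
\end{lemma}
\begin{proof}
Let $\beta = 81\kappa\epsilon$. The steps $t \leq k$ with $a_t \geq 1/2$ are $1,\dots,\ell$ for some $0 \leq \ell \leq k$. Let $G$ be the set of steps $t \leq \ell$ for which no index $i>t$ satisfies
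\begin{equation} \label{cross}
d_{it} < 2/5 \leq d_{i,t-1},
\end{equation}
and let $S = \{ i>\ell \; : \; d_{i\ell} < 1/2\}$. We prove three claims.

\smallskip
\emph{Every step $t\in G$ is $(\beta,16\epsilon/a_t)$-regular.} Let $i \neq t$. If $c_{it} \geq a_t^2/4$, then $b_{it} \leq 16\epsilon/a_t \leq 32\epsilon$. Otherwise, property (a) forces $i>t$. Writing $d = d_{i,t-1} \leq a_t$ and $s = s_{it}$, we then have $d^2 - s^2 > 3a_t^2/4$. This implies
\[
s < \frac{a_t}{2}, \qquad d > \frac{\sqrt{3}}{2}a_t > \frac25, \qquad d-s = \frac{d^2-s^2}{d+s} > \frac{a_t}{2}.
\]
Since \eqref{cross} does not hold, $d_{it} \geq 2/5$. Using \eqref{ds} twice, we get $s \geq 2/5-\epsilon \geq 1/3$ and $\kappa D_{it} \geq d-s-\epsilon \geq 4a_t/9$. Hence $c_{it} \geq 1/9$ and
\[
b_{it} \leq 36\,\epsilon\, a_t \leq \beta D_{it}.
\]
In both cases $b_{it} \leq \beta$, so \eqref{dual} with all $\nu_i = 1$ gives $\delta_t \leq \beta$.

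\smallskip
\emph{We have $\ell - |G| \leq |S|$ and $k-\ell \leq |S|$.} For $t \leq \ell$, keeping only the term $i=t$ in Lemma~\ref{select} gives $\frac34(a_t^2 - d_{t,t-1}^2) \leq 4\epsilon a_t$. Therefore
\begin{equation} \label{long}
d_{t,t-1}^2 \geq a_t\left(a_t - 16\epsilon/3\right) > (2/5)^2 \qquad \text{for } 1 \leq t \leq \ell.
\end{equation}
Suppose \eqref{cross} holds for some $t \leq \ell$ and $i>t$. Then $d_{i,i-1} \leq d_{it} < 2/5$ if $i \leq \ell$, which contradicts \eqref{long}. Hence $i>\ell$, and $i \in S$ because $d_{i\ell} \leq d_{it}$. By monotonicity, each $i$ satisfies \eqref{cross} for at most one $t$, so $\ell-|G| \leq |S|$. Finally, if $\ell<k$, then $a_{\ell+1}<1/2$, so that $S = \{\ell+1,\dots,r\}$ and $k-\ell \leq |S|$.

\smallskip
\emph{We have $|S| \leq 590$.} Consider the vectors in the column space of $W$ that are orthogonal to $x_1,\dots,x_\ell$ and to all $w_j$ with $j>\ell$ and $j \notin S$. They form a subspace of dimension at least $|S|$. Let $\Pi$ be the orthogonal projector onto it, and let $\nu_i = \|\Pi w_i\|$. Since $\sigma=1$, we have $\|\nu\|^2 = \|\Pi W\|_F^2 \geq |S|$.

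For $i \in S$, $\nu_i \leq d_{i\ell} < 1/2$. So Lemma~\ref{maxp} applies with $T = \{1,\dots,\ell\}$ and $A = 1/2$. By the second claim, $\nu$ has at most $2|S|$ nonzero entries outside $G$, and they contribute at most $|S|/2 \leq \|\nu\|^2/2$ to $\|\nu\|^2$. By the first claim and Lemma~\ref{acc} with $\eta = 32\epsilon$,
\[
\|\nu\|/\sqrt{2} \leq \|\nu_G\| \leq 2\beta\|\nu\| + 17\sqrt{r}\epsilon .
\]
As $1/\sqrt{2}-2\beta \geq 0.7$, we obtain $|S| \leq \|\nu\|^2 \leq (17/0.7)^2 < 590$.

Together, the claims show that at most $2|S| \leq 1180$ of the $k$ steps lie outside $G$.
\end{proof}

\begin{theorem} \label{spa}
Let $M'$ satisfy Assumption~\ref{ass1} with
\begin{equation} \label{fine}
\epsilon \leq \frac{\sigma}{\sqrt{r} + 10^6\left(\kappa + r^{1/4}\right)},
\end{equation}
and let $\gamma = 1-\sqrt{r}\epsilon/\sigma$. Then the output of SPA recovers $W$ with impurity
\[
\delta = 10^5\,\frac{\epsilon}{\sigma}\,\max\left(\frac{\kappa}{\gamma},\frac{1}{\gamma^2}\right) \leq \frac{1}{10},
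\]
hence with error at most $\epsilon + 2K\delta$.
\end{theorem}
\begin{proof}
We have $0<\gamma\leq 1$, and \eqref{fine} reads $\gamma \geq 10^6\epsilon(\kappa+r^{1/4})$. In particular, $\kappa\epsilon \leq 10^{-6}\gamma$. If $\gamma \geq 1/2$, then $\epsilon/\gamma^2 \leq 2\epsilon/\gamma \leq 10^{-6}$, because $\kappa+r^{1/4} \geq 2$. If $\gamma<1/2$, then $\sqrt{r}\epsilon>1/2$ and $\gamma^2 \geq 10^{12}\sqrt{r}\epsilon^2 \geq 10^{6}\epsilon$. In both cases, $\delta \leq 1/10$.

We show by induction that each step $t\leq r$ is performed, has $\delta_t \leq \delta$, and satisfies property (a) of Lemma~\ref{step}. Assume this for steps $1,\dots,t-1$. These steps determine $a_t$, and we set
\[
\bar a = \max\left(a_t,\frac12\right), \qquad \beta = 81\kappa\epsilon, \qquad \eta = \frac{16\epsilon}{\bar a}, \qquad \omega = \min\left(\frac{\sqrt{\gamma}}{60},\frac{\gamma\bar a}{48}\right).
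\]
By Lemma~\ref{few} and $a_1 \geq \dots \geq a_t$, all but at most $E = 1180$ of the previous steps are $(\beta,\eta)$-regular. Moreover, $\omega \geq \gamma/96 \geq 8\epsilon$, and
\[
2\beta < \frac{\gamma}{3}, \qquad \sqrt{r}\eta\omega \leq \frac{16\omega}{\bar a} \leq \frac{\gamma}{3}, \qquad (E+1)\omega^2 \leq \frac{1181}{3600}\gamma < \frac{\gamma}{3}.
\]
Since $\sqrt{r}\epsilon = 1-\gamma$, inequality \eqref{budget} holds. By Lemmas~\ref{far} and~\ref{step}, step $t$ is performed, satisfies (a), and has
\[
\delta_t \leq \frac{16\epsilon a_t}{\omega^2} = \max\left(57600\,\frac{\epsilon a_t}{\gamma},\; 36864\,\frac{\epsilon a_t}{\gamma^2\bar a^2}\right) \leq \delta,
\]
where we used $a_t \leq \kappa$ and $a_t/\bar a^2 \leq 2$.
\end{proof}

\section{Tightness of the Noise Bounds} \label{sec5}

We now show that the three terms $\sqrt{r}$, $\kappa$ and $r^{1/4}$ in \eqref{fine} are all needed. As in the experiments of \cite{GV14}, we use a \emph{middle point}, that is, a column with abundance vector $(e_i+e_j)/2$ for some $i \neq j$, and push it outward. An algorithm that extracts a middle point fails. In both examples, the other columns are perturbed so that projecting them out brings $w_i$ and $w_j$ close together. The columns of $H$ sum to exactly one.

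\subsection{The Effect of the Conditioning}

\begin{lemma} \label{ex1}
For any $r \geq 2$ and $\bar\kappa \geq \sqrt{2}$, there is a matrix satisfying Assumption~\ref{ass1} with $\sigma = 1$, $\kappa \leq \bar\kappa$ and $\epsilon \leq 1/(\sqrt{r}+\bar\kappa)$ from which SPA extracts a middle point.
\end{lemma}
\begin{proof}
Let $\epsilon = 1/(\bar\kappa+\sqrt{\bar\kappa^2+r}) \leq 1/(\sqrt{r}+\bar\kappa)$, so that $r\epsilon^2+2\bar\kappa\epsilon = 1$. Let $k = r-2$ and $\zeta = \sqrt{\bar\kappa\epsilon+\epsilon^2}$. Then $k\epsilon^2+2\zeta^2 = 1$, and
\[
z = (\epsilon,\dots,\epsilon,\zeta,-\zeta)^T \in \mathbb{R}^r \qquad \text{and} \qquad p = (e_{r-1}+e_r)/\sqrt{2}
\]
are orthogonal unit vectors. Let $Q = I - zz^T$ and $W = \bar\kappa Q + zz^T$. The singular values of $W$ are $\bar\kappa$ and $1$, so $\sigma=1$ and $\kappa \leq \bar\kappa$. The $r+1$ columns of $M'$ are
\[
w_i - \epsilon z = \bar\kappa Qe_i \;\; (1 \leq i \leq k), \qquad w_{r-1}, \qquad w_r, \qquad \frac{w_{r-1}+w_r}{2}+\epsilon p = \left(\frac{\bar\kappa}{\sqrt2}+\epsilon\right)p .
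\]

Suppose SPA has performed $t \leq k$ steps and has only extracted columns among the first~$k$. By symmetry, we may assume that these are the first $t$. For $i>t$, the distance from $Qe_i$ to the span of $Qe_1,\dots,Qe_t$ equals the distance from $e_i$ to the span of $z,e_1,\dots,e_t$. Its square is $1-z(i)^2/(1-t\epsilon^2)$. Hence the squared residual norms of the columns $t<i\leq k$, and of $w_{r-1}$ and $w_r$, are respectively
\[
F_t = \bar\kappa^2\left(1-\frac{\epsilon^2}{1-t\epsilon^2}\right) \qquad\text{and}\qquad F'_t = \bar\kappa^2\left(1-\frac{\zeta^2}{1-t\epsilon^2}\right)+\zeta^2 .
\]
The middle point is orthogonal to the first $k$ columns, so its residual is unchanged. For $t<k$,
\[
F_t - F'_t \geq \bar\kappa^2(\zeta^2-\epsilon^2)-\zeta^2 = \epsilon\left(\bar\kappa(\bar\kappa^2-1)-\epsilon\right) > 0,
\]
so the next extracted column is one of the first $k$ or the middle point. For $t=k$,
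\[
F'_k = \frac{\bar\kappa^2}{2}+\bar\kappa\epsilon+\epsilon^2 < \left(\frac{\bar\kappa}{\sqrt2}+\epsilon\right)^2 .
\]
The middle point is therefore extracted at step $k+1$ at the latest.
\end{proof}

\subsection{The Effect of the Rank}

In the second example, the endmembers are orthonormal. Many extracted columns each contain a small amount of one of two endmembers, and these amounts add up.

\begin{lemma} \label{ex2}
For any $r \geq 258$, there is a matrix satisfying Assumption~\ref{ass1} with $W = I_r$ and $\epsilon \leq 1/(\sqrt{r}+r^{1/4}/3)$ from which SPA extracts a middle point. This column is at distance at least $1/\sqrt2-\epsilon$ from every column of $W$.
\end{lemma}
\begin{proof}
Let $k \geq 256$ be the even element of $\{r-3,r-2\}$, and let $\epsilon = 1/(\sqrt{k}+\frac25k^{1/4})$. Then
\begin{equation} \label{epsk}
10/11 \leq \epsilon\sqrt{k} \leq 1 \qquad \text{and} \qquad \epsilon \leq 1/16 .
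\end{equation}
The stated bound on $\epsilon$ follows from $\sqrt{k} \geq \sqrt{r}-3/32$, $k^{1/4} \geq 0.99\,r^{1/4}$ and $r^{1/4} \geq 4$. If $r = k+3$, we include $e_r$ as a noiseless column. It will be orthogonal to all other columns, so it takes up at most one step and affects no other residual. We may thus assume $r = k+2$.

\smallskip
\emph{Construction.} For $1 \leq i \leq k/2$, let $\theta_i = 1$ and $j_i = k+1$. For $k/2<i\leq k$, let $\theta_i = -1$ and $j_i = k+2$. Define the orthonormal vectors
\[
y = \frac{1}{\sqrt k}\sum_{i=1}^k e_i, \qquad z = \frac{1}{\sqrt k}\sum_{i=1}^k\theta_ie_i, \qquad p_\pm = \frac{e_{k+1}\pm e_{k+2}}{\sqrt2},
\]
the numbers $\alpha = 1-\epsilon/2$, $\tau = \epsilon\sqrt{k/8}$ and $\rho = \alpha-\epsilon\sqrt{k} = \epsilon\left(\frac25k^{1/4}-\frac12\right)$, and the unit vectors
\[
u_+ = \frac{\alpha p_+-\tau y}{\sqrt{\alpha^2+\tau^2}}, \qquad u_- = \frac{\rho p_--\tau z}{\sqrt{\rho^2+\tau^2}} .
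\]
The matrix $M'$ has three kinds of columns, each with noise of norm $\epsilon$:
\begin{itemize}
\item the pure columns $(1-\epsilon)e_i$ for $1 \leq i \leq k+2$,
\item the mixed columns $v_i = \alpha e_i+\frac{\epsilon}{2}e_{j_i}-\epsilon\theta_iz$ for $1 \leq i \leq k$, and
\item the middle point $p_+/\sqrt2+\epsilon u_+$.
\end{itemize}

\emph{The mixed columns are extracted first.} View $V = [v_1,\dots,v_k]$ as a linear map on the span of $e_1,\dots,e_k$. We have
\[
Vy = \alpha y+\tau p_+, \qquad Vz = \rho z+\tau p_-, \qquad Vx = \alpha x \;\text{ for } x \perp y,z .
\]
So $V^TV$ has eigenvalue $\alpha^2+\tau^2$ on $y$, eigenvalue $\rho^2+\tau^2$ on $z$, and eigenvalue $\alpha^2$ on their orthogonal complement. By \eqref{epsk}, $1/(k\tau^2) = 8\epsilon/(\sqrt{k}(\epsilon\sqrt k)^3) < \epsilon$. Hence
\[
\left((V^TV)^{-1}\right)_{ii} \leq \frac{1}{\alpha^2}+\frac{1}{k\tau^2} < \frac{1}{(1-\epsilon/2)^2}+\epsilon < \frac{1}{(1-\epsilon)^2} .
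\]
The left-hand side is the reciprocal of the squared distance from $v_i$ to the span of the other mixed columns, so this distance exceeds $1-\epsilon$. The pure columns have norm $1-\epsilon$, and the middle point has norm at most $1/\sqrt2+\epsilon<1-\epsilon$. Therefore the first $k$ steps extract $v_1,\dots,v_k$ in some order.

\smallskip
\emph{The middle point is extracted next.} The vectors $u_+$ and $u_-$ form an orthonormal basis of the orthogonal complement of $v_1,\dots,v_k$. Let $\chi = \alpha/\sqrt{\alpha^2+\tau^2}$. Since $\tau \leq \alpha$, we have $\chi \geq 1/\sqrt2$. The squared residual norm of the middle point is
\[
\left(\chi/\sqrt2+\epsilon\right)^2 > \chi^2/2+\epsilon .
\]
That of the pure columns $k+1$ and $k+2$ is at most
\[
\frac{\chi^2}{2}+\frac{\rho^2}{2\tau^2} \leq \frac{\chi^2}{2}+\frac{16}{25\sqrt k} < \frac{\chi^2}{2}+\epsilon,
\]
by $0 \leq \rho \leq \frac25\epsilon k^{1/4}$ and \eqref{epsk}. That of the other pure columns is at most $2/k<\chi^2/2$. So SPA extracts the middle point. Finally, $p_+/\sqrt2$ is at distance at least $1/\sqrt2$ from every $e_i$.
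\end{proof}

\subsection{The Threshold of SPA}

Let $\epsilon^*(r,\bar\kappa)$ be the supremum of the numbers $\theta$ such that SPA succeeds on every instance of Assumption~\ref{ass1} with $r$ endmembers, $\kappa \leq \bar\kappa$ and $\epsilon \leq \theta\sigma$.

\begin{theorem} \label{threshold}
For all $r \geq 2$ and $\bar\kappa \geq \sqrt2$,
\[
\sqrt{r}+\frac14\left(\bar\kappa+r^{1/4}\right) \;\leq\; \frac{1}{\epsilon^*(r,\bar\kappa)} \;\leq\; \sqrt{r}+10^6\left(\bar\kappa+r^{1/4}\right).
\]
\end{theorem}
\begin{proof}
The second inequality follows from Theorem~\ref{spa}. If $r<258$, then $r^{1/4}/3<\sqrt2 \leq \bar\kappa$. So, for all $r \geq 2$, Lemmas~\ref{ex1} and~\ref{ex2} give
\[
\frac{1}{\epsilon^*(r,\bar\kappa)}-\sqrt{r} \;\geq\; \max\left(\bar\kappa,\frac{r^{1/4}}{3}\right) \;\geq\; \frac14\,\bar\kappa+\frac34\cdot\frac{r^{1/4}}{3}. \qedhere
\]
\end{proof}

The order $\sigma/(\sqrt r+\kappa)$ is also the limit when recovery is measured by the Euclidean error. For $\epsilon \geq \sigma/\kappa$ we have $\epsilon\kappa^2 \geq K$, so a bound $\mathcal{O}(\epsilon\kappa^2)$ is met by any $r$ columns and carries no information. For $\epsilon = \sigma/\sqrt r$, Lemma~\ref{ex2} shows that such a bound is false.

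\begin{remark}[Other choices of $f$] \label{otherf}
No choice of $f$ avoids the term $\sqrt r$. Take $W = H = I_r$, and let all entries of $N$ equal $-1/r$. Then $\epsilon = 1/\sqrt r$ and $M'$ has rank $r-1$, so Algorithm~\ref{alg} stops after $r-1$ steps.

The term $\lambda^{3/2}\kappa$ in \eqref{new} is also optimal up to a constant, over the class of functions allowed by Assumption~\ref{ass2}. Let $\lambda \geq 4$ and $f(x) = \|x\|^2+(\lambda-1)\|\max(x,0)\|^2$, for which $\mu=2$ and $L = 2\lambda$. For $\tau \geq 1$, let $\tau' = \sqrt{\tau^2-1/\lambda}$, $\delta = 1/\sqrt\lambda$ and
\[
W = \begin{pmatrix}\tau&\tau'\\0&-1\end{pmatrix}, \qquad H = \begin{pmatrix}1&0&1-\delta\\0&1&\delta\end{pmatrix}, \qquad M' = \begin{pmatrix}\tau&\tau'&\tau\\0&-1&-\delta\end{pmatrix}.
\]
Here $\sigma \geq |\det W|/\|W\|_F \geq 1/\sqrt3$ and $K \leq \sqrt2\tau$, so that
\[
\epsilon = \delta(\tau-\tau') \leq \frac{1}{\lambda^{3/2}\tau} \leq \frac{5\sigma}{\lambda^{3/2}\kappa}.
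\]
The values of $f$ on the three columns are $\lambda\tau^2$, $\lambda\tau^2$ and $\lambda\tau^2+\delta^2$, so the third is extracted first. The residuals of $w_1$ and $w_2$ are then a positive and a negative multiple of $(\delta,\tau)^T$. On them, $f$ equals $\tau^2/(\tau^2+\delta^2)$ and $(\tau-\delta\tau')^2/(\tau^2+\delta^2)$, respectively. Hence $w_1$ is extracted second. The abundance of $w_2$ in each extracted column is at most $\delta \leq 1/2$, and the algorithm fails.
\end{remark}

\section{Conclusion and Further Work}

For the recursive algorithms of \cite{GV14}, the rank and the conditioning limit the admissible noise through the sum $\sqrt r+\kappa$ rather than the product $\sqrt r\kappa^2$. For SPA, we have located the threshold up to a constant factor in the term $\kappa+r^{1/4}$. Together with the lower bound on the error in \cite{BG25}, this answers, for SPA, the tightness question raised in \cite{GV14}: the order of the error bound was optimal, that of the noise condition was not, and both are optimal in Theorem~\ref{main}.

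We leave the following questions open.
\begin{itemize}
\item What is the right dependence on $\lambda$ in the first term of \eqref{new}? Theorem~\ref{main} has $\lambda\sqrt r$, while Remark~\ref{otherf} only shows that $\sqrt r$ is needed.
\item What are the best constants in front of $\kappa$ and $r^{1/4}$ in Theorem~\ref{threshold}?
\item Does the telescoping argument of Lemma~\ref{acc} extend to algorithms that project onto convex hulls instead of subspaces, and hence to rank-deficient matrices $W$?
\end{itemize}

\end{document}
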